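# A Filter Hierarchy for Dynamic Optimal Transport: Simplex Iterations in Time Near-Linear in the Minor Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an optimal transport instance changes, the network simplex method can repair the old plan. How fast can one iteration be? Xu and Ding perform an iteration of the conventional method, which enters the arc of smallest adjusted cost, in expected $O(|V|)$ time. The best general bound we know is Eppstein's $O(\sqrt{|E|})$. We give a deterministic data structure that performs each iteration in $O(\delta\log^3|V|)$ worst-case time for arbitrary real costs. Here $\delta\le\sqrt{|E|}$ is the largest edge density of a minor of the network. Iterations thus take polylogarithmic time on every network that excludes a fixed minor, $\tilde O(\sqrt g)$ time for genus $g$, and $\tilde O(\tau)$ time for treewidth $\tau$. No embedding or decomposition is needed. On every network, the dependence on $\delta$ is optimal among structures that maintain a tournament of adjusted costs. For balanced complete bipartite networks, where $\delta=\Theta(|V|)$, we obtain $\tilde O(N^{3/4})$ time when the costs are distances in a minor-free graph with $N$ nodes.

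## 1 Introduction

The discrete *optimal transport (OT)* problem asks for the cheapest way to move mass from supply nodes $A$ to demand nodes $B$. It is a minimum cost flow problem on a network $G=(V,E)$, and we write $n=|V|$ and $m=|E|$. Xu and Ding [19] studied the dynamic version, in which weights and locations change and simplex iterations restore optimality. Their main theorem bounds the expected time of an iteration by $O(n)$. This bound is the same for all networks on $n$ nodes, although many transport networks are much simpler than a complete graph:

- **Transport on meshes.** If the ground cost is the shortest-path distance in a graph, path decomposition turns OT into a flow problem on that graph. In neuroimaging the graph may be a triangulated cortex, with one virtual node joined to all others to absorb unequal mass [13].
- **Transport on tree-like networks.** A distribution network may have many nodes and small treewidth.
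- **Few sources.** When a large data set is assigned to a few centers, the network is complete bipartite with $|A|\ll|B|$.

We show that one parameter controls the time per iteration in all these cases. The *minor density* $\delta(G)$ is the maximum of $|E(H)|/|V(H)|$ over the simple minors $H$ of the undirected graph underlying $G$. Our main result, Theorem 2, performs each iteration in

$$O(\delta(G)\log^3 n)$$

deterministic worst-case time and near-linear space. The pivot rule is unchanged and the costs are arbitrary.

| Network | Xu and Ding | Best earlier bound known to us | Theorem 2 |
|---|---|---|---|
| Excludes a fixed minor (e.g., a mesh with a virtual node) | $O(n)$ | $O(\sqrt n)$ [9] | $O(\log^3 n)$ |
| Treewidth $\tau$ | $O(n)$ | $O(\sqrt{\tau n})$ [9] | $O(\tau\log^3 n)$ |
| Genus $g\ge1$ | $O(n)$ | $O(\sqrt m)$ [9]; $O(g\log n)$ for related pivots [4] | $O(\sqrt g\log^3 n)$ |
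| Complete bipartite, $k$ sources | $O(n)$ | $O(\sqrt{kn})$ [9] | $O(k\log^3 n)$ |

The last row can also be obtained by an elementary argument, with fewer logarithms (Section 4.3).

For balanced complete bipartite networks with arbitrary costs we do not improve on $O(n)$. Theorem 4 shows that no tournament-based structure supporting arbitrary exchanges can. Theorem 3 does give a polynomial improvement on these networks when the costs are distances in a minor-free graph of size $O(n)$.

### 1.1 Related Works

**Fast Simplex Iterations.** Eppstein [9] used tree clustering to implement primal and dual pivots in $O(\sqrt m)$ time, which already gives $O(n)$ on simple networks. Xu and Ding [19] reached expected $O(n)$ time with a randomized Skip Orthogonal List of quadratic size that also supports changes to the points. Tarjan [17] obtained $O(\log n)$ amortized time per pivot for Orlin's cost-scaling algorithm [14], which uses a different pivot rule. Candidate-list implementations such as [7] also change the rule.

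**Embedded and Minor-Free Networks.** In a planar network the nonbasic edges form a spanning tree of the dual graph. Maintaining both trees [10] gives logarithmic-time pivots, which is faster than our bound in that case. Cabello, Chambers and Erickson [4] extend this approach to a given embedding of genus $g$. They find and execute a parametric shortest-path pivot in $O(g\log n)$ time. Minor density was used to replace embeddings in a different setting, distributed shortcuts, by Ghaffari and Haeupler [12].

**Dynamization.** We use several known ideas. Cutting a tree into clusters is due to Frederickson [11]. Contracting the part of a tree that is stable during a block of updates appears in Eppstein's offline spanning tree algorithm [8]. Our bundles resemble the low-crossing matchings of Chazelle and Welzl [6]. We rebuild at geometric scales [3] and in the background [15]. As in Chan's dynamic convex hull [5], elements affected by an update are passed to smaller structures instead of being repaired in place. To our knowledge, the bundling lemma and its use for pivoting are new.

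### 1.2 Overview of Our Algorithm

**First, most arcs can be set aside.** Suppose that the tails of two arcs stay connected by one tree path, and their heads by another. Then the order of their adjusted costs cannot change, and only the better arc matters. We cut the tree into pieces and group arcs that join the same two pieces into *bundles* of at most eight. Contracting the pieces gives a minor, so there are few pairs to consider and about three quarters of the arcs are set aside. We choose the pieces so that removing any one tree arc disturbs only $O(\delta)$ bundles.

**Second, this reduction can be repeated without compounding its cost.** We stack $O(\log n)$ such *filters*. The arcs of a disturbed bundle pass unchanged through all lower filters until those are rebuilt. The disturbances therefore add up over the levels instead of multiplying. At the bottom, $O(\delta\log n)$ candidates remain, and we scan them.

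Section 2 fixes notation, Section 3 describes the data structure, and Section 4 applies it. Section 5 proves the lower bound. The construction of bundles and the space and time analyses are in the appendices.

## 2 Preliminaries

### 2.1 Optimal Transport

Let $G$ be the network of finite-cost arcs. We assume that it is connected and that $m\le n^{O(1)}$. Given node weights $w$ with sum zero, the problem is

$$\min_{x\ge0}\sum_{a\in E}c_ax_a\quad\text{subject to}\quad\sum_{a\text{ leaving }u}x_a-\sum_{a\text{ entering }u}x_a=w_u\quad(u\in V).$$

Arithmetic and comparisons on reals take constant time.

A basis is a spanning tree $T$. Its potentials $\pi$ satisfy $\pi_u-\pi_v=c_a$ for each arc $a=(u,v)$ of $T$. The *adjusted cost* of any arc $a=(u,v)$ is

$$c^T(a)=c_a-\pi_u+\pi_v.$$

An arc has a fixed tail, head, cost and label. We order arcs by adjusted cost and break ties by label. The word "least" refers to this order.

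For $e\in T$, let $S_e$ be the component of $T-e$ that contains the tail of $e$. For $a=(u,v)$ put

$$\chi_e(a)=[u\in S_e]-[v\in S_e].$$

When $e$ leaves the tree, the adjusted costs change by a multiple of $\chi_e$.

**Lemma 1.** *Let $T,T'$ be spanning trees and let $F\subseteq T\cap T'$. Suppose that the tails of $a$ and $a'$ are connected in $F$, and so are their heads. Then*

$$c^T(a)-c^T(a')=c^{T'}(a)-c^{T'}(a').$$

*Moreover, in $T'$ we have $\chi_e(a)=\chi_e(a')$ for every $e\in T'\setminus F$.*

*Proof.* In both trees, the potential difference between the tails is the signed cost of the same path in $F$. This also holds for the heads. Removing an arc outside $F$ breaks neither path. ∎

### 2.2 Euler Tour Technique

We use standard dynamic trees: Euler tours stored in worst-case balanced search trees [17], link-cut trees [16] and top trees [2]. They represent a spanning tree in $O(n)$ space and support each of the following in $O(\log n)$ worst-case time:

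- exchange an arc, or choose a new root;
- return a potential, a parent arc, or a lowest common ancestor (lca);
- add a constant to the node values on one side of a tree arc, or find their minimum there;
- send flow along a tree path, or find the arc that blocks it.

Each node has one self-loop in the Euler tour. Starting the tour at the loop of the root orders the nodes linearly. In this *tour order*, the descendants of a node $v$, including $v$, form an interval $J_v$. The position of a node and the ends of $J_v$ can also be found in $O(\log n)$ time.

### 2.3 Minor Density

Graphs with no $K_h$ minor have minor density $O(h\sqrt{\log h})$ [18]. Genus $g\ge1$ implies minor density $O(\sqrt g)$, and treewidth $\tau$ implies $O(\tau)$; see [12]. Adding a node with arbitrary neighbors raises the minor density by at most one. In particular, $\delta(G)\le\min(|A|,|B|)$ for bipartite networks.

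Our structure needs only the following weaker property of the bases that actually occur.

**Definition 1.** Let $T$ be a spanning tree and $P$ a set of arcs on $V$. The pair $(T,P)$ is *$\delta$-sparse* if, for every partition of $V$ into $k$ subtrees of $T$, at most $\delta k$ unordered pairs of distinct parts are joined by an arc of $P$.

If $T$ and $P$ lie in $G$, ignoring directions, then contracting the parts gives a minor of $G$. Hence $(T,P)$ is $\delta(G)$-sparse. Every pair is also $\sqrt{|P|}$-sparse, since $\min(|P|,k^2)\le k\sqrt{|P|}$. The same count gives $\delta(G)\le\sqrt m$.

## 3 Filter Hierarchy

The structure maintains a spanning tree $T$ and a set $P$ of arcs under four operations.

- **Exchange$(e,f)$.** Replace $T$ by the spanning tree $T-e+f$.
- **Update$(X,Y)$.** Delete the arcs of $X$ from $P$ and insert those of $Y$, where $|X|,|Y|\le\delta$. Inserted arcs receive fresh labels, so a deleted arc never returns.
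- **Min.** Return the least arc of $P$, if any.
- **CutMin$(e,\sigma)$.** For $e\in T$ and $\sigma=\pm1$, return the least $a\in P$ with $\chi_e(a)=\sigma$, if any.

**Theorem 1.** *Let $1\le\delta\le n$ and $n\le m\le n^{O(1)}$ be given integers. Suppose that at all times $|P|\le m$ and $(T,P)$ is $\delta$-sparse. After $O(m\log n)$ preprocessing, each operation can be performed deterministically in $O(\delta\log^3n)$ worst-case time. The space is $O(m+n\log n)$.*

This section describes the structure and proves that its answers are correct. Appendices A and B prove the resource bounds.

### 3.1 Bundles

**Definition 2.** Fix a spanning tree $T$. A *bundle* is a nonempty set of at most eight arcs. Its *leader* is its least arc. Its *span* is the set of arcs of $T$ that lie on a path between two of its tails or between two of its heads.

**Lemma 2 (Bundling).** *Let $T$ be stored as in Section 2.2, and let $(T,I)$ be $\delta$-sparse with $|I|\le m$. In $O((|I|+1)\log n)$ time one can partition $I$ into at most $|I|/4+3\delta$ bundles and find their leaders.*

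*Afterwards, given $e\in T$, one can list in $O(\delta+\log n)$ time a set $\mathrm{Watch}(e)$ of at most $192\delta$ bundles. This set includes every bundle whose span contains $e$.*

The proof is in Appendix B.1.

### 3.2 The Overall Structure

Each *step* performs one operation, and $(T_t,P_t)$ is the state after step $t$. Steps $t\le0$ are idle and have the initial state. A step *touches* $e$ if it is Exchange$(e,f)$ or CutMin$(e,\sigma)$. Put

$$\kappa=8\cdot192\delta,\qquad \rho=\kappa(\lceil\log_2m\rceil+2),\qquad M_j=8\rho\,2^j.$$

Let $L\ge0$ be the least integer with $M_L\ge m$. Then $L\le\lceil\log_2m\rceil$ and $\rho=\Theta(\delta\log n)$.

**Definition 3.** For each level $0\le j\le L$ and each multiple $b$ of $2^j$ there is a *filter* $\Phi(j,b)$.

- It is *alive* in the steps $b<t\le b+3\cdot2^j$.
- It is *ready* at the times $b+2^j\le t\le b+3\cdot2^j$.
- If $j<L$, its *parent* is $\Phi(j+1,b')$, where $b'$ is the unique multiple of $2^{j+1}$ with $b-b'\in\{2\cdot2^j,\,3\cdot2^j\}$.

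At most three filters per level are alive in any step. Since $b'+2^{j+1}\le b$ and $b'+3\cdot2^{j+1}\ge b+3\cdot2^j$,

$$\text{the parent of }\Phi(j,b)\text{ is ready at all times in }[b,\ b+3\cdot2^j].\tag{1}$$

While alive, $\Phi(j,b)$ has a frozen copy of $T_b$. At level $L$ it also has a frozen copy of $P_b$. Appendix B.2 supplies these copies.

Each filter owns an append-only *output list* of arcs. The list may contain arcs that have since been deleted.

### 3.3 Updates and Queries

Let $\Phi=\Phi(j,b)$, and let $\Psi$ be its parent if $j<L$. The filter executes Build, Process$(b+1)$, Process$(b+2)$, and so on, in this order. We write $O_t(\Phi)$ for its output list after Process$(t)$.

> **Build**
> 1. If $j=L$, let $I=P_b$. Otherwise read $O_b(\Psi)$, and put into $I$ each arc that is still in $P$ when it is read.
> 2. Apply Lemma 2 to $(T_b,I)$. All bundles start *closed*.
> 3. Write the leaders to the output list.
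>
> **Process$(t)$**
> 1. Append the arcs that $\Psi$ appended in its Process$(t)$. If $j=L$, append instead the arcs inserted in step $t$.
> 2. If step $t$ touches an arc $e\in T_b$, open all bundles in $\mathrm{Watch}(e)$.
> 3. Open the bundle of each arc of $I$ that is deleted in step $t$.

*Opening* a closed bundle appends its non-leaders to the output list. An open bundle stays open.

By downward induction on the level, every arc of $O_t(\Phi)$ was inserted by time $t$. Build runs after step $b$, and deleted arcs never return. Hence $I\subseteq P_b$, and Lemma 2 applies.

The tasks run in the background. Appendix B.3 shows that a filter ready at time $t$ completes Process$(t)$ within step $t$. In particular, Build is complete by then, so for $j<L$,

$$O_b(\Psi)\cap P_t\subseteq I\quad\text{whenever }\Phi\text{ is ready at time }t.\tag{2}$$

To answer a query in step $t$, we scan $O_t(\Phi(0,t-1))$. This filter is ready at time $t$. Call an arc *eligible* if it belongs to $P_t$ and, for CutMin$(e,\sigma)$, has $\chi_e=\sigma$. We return the least eligible arc in the list, using the current tree.

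**Lemma 3.** *Suppose that step $t$ is a query and that $a$ is the least eligible arc of $P_t$. Then $a\in O_t(\Phi)$ for every filter $\Phi$ that is ready at time $t$.*

*Proof.* We use downward induction on the level of $\Phi=\Phi(j,b)$.

We first show that $a$ lies in $I$ or was appended by line 1 of Process. If $j=L$, then $a$ either lies in $P_b=I$ or was inserted after time $b$. If $j<L$, then $a\in O_t(\Psi)$ by (1) and induction. Either $\Psi$ appended $a$ for a step after $b$, and line 1 copied it, or $a\in O_b(\Psi)$, and (2) gives $a\in I$.

It remains to exclude the case that $a$ is a non-leader in a bundle that is closed after Process$(t)$. Let $a'$ be the leader of this bundle and $F$ its span. We have $a'\in P_b$, and line 3 shows that it has not been deleted, so $a'\in P_t$.

By line 2, no step in $(b,t]$ touched an arc of $F$. Thus $F\subseteq T_b\cap T_t$, and $e\notin F$ if the query is CutMin$(e,\sigma)$. By Lemma 1, $a'$ is eligible and still precedes $a$. This contradicts the choice of $a$. ∎

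## 4 Our Dynamic Network Simplex Method

### 4.1 Dynamic Optimal Transport Operations

We use the reduction of Xu and Ding [19] from updates to simplex iterations. The tree $T$ is the basis, and $P$ is the set of nonbasic arcs.

- **Spatial Position Modification.** Suppose that the costs change at a node with $d$ incident arcs, of which $d_T$ are basic. We replace the nonbasic ones using at most $\lceil d/\delta\rceil$ Updates. We exchange each basic one for a parallel arc with the new cost. Primal iterations then restore optimality.
- **Weight Modification.** We send the required flow along the tree path between the two nodes. Whenever an arc blocks the path, a dual iteration replaces it.
- **Point Insertion and Deletion.** These reduce to the previous two operations, using spare nodes of weight zero that are counted as part of $G$.

### 4.2 The Details for Simplex Iteration

A primal iteration has three parts.

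1. **Entering arc.** Call Min to obtain $f$. If there is no such arc, or if $c^T(f)\ge0$, the basis is optimal.
2. **Flow update.** Use a dynamic tree to find the blocking arc $e$ on the cycle of $f$ and to send flow around that cycle.
3. **Basis update.** Call Exchange$(e,f)$ and Update$(\{f\},\{e\})$.

A dual iteration starts from a leaving arc $e$. Its entering arc is the least arc that crosses the cut of $e$ in the opposite direction, which is CutMin$(e,-1)$. The flow and the basis are then updated with the same operations.

Capacities require only the usual change. A nonbasic arc at its upper bound is stored in $P$ reversed and with negated cost. A dual iteration whose leaving arc goes to its upper bound uses $\sigma=+1$.

Each iteration makes $O(1)$ calls to the hierarchy, and $(T,P)$ is always $\delta(G)$-sparse. Theorem 1 therefore gives our main result.

**Theorem 2.** *Let $G$ be a connected network with arbitrary real costs. Suppose that a basis, its flow and an integer $\delta\ge\delta(G)$ are given. After $O(m\log n)$ preprocessing, each iteration of the conventional network simplex method takes $O(\delta\log^3n)$ deterministic worst-case time. The same holds for each dual iteration with a given leaving arc. The space is $O(m+n\log n)$.*

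With $s$ iterations, a weight modification therefore costs $O((s+1)\delta\log^3n)$. A position modification costs $O((d+(d_T+s)\delta)\log^3n)$. If $\delta\log^3n>\sqrt m$, one can use Eppstein's structure for the iterations instead.

If no bound on $\delta(G)$ is known, start with $\delta=1$. Whenever Build produces more than $|I|/4+3\delta$ bundles, double $\delta$ and preprocess again. This count is the only place where sparsity is used, so a restart implies $\delta<\delta(G)$. The restarts cost $O(m\log^2n)$ in total, and every iteration otherwise takes $O(\delta(G)\log^3n)$ time.

### 4.3 Complete Bipartite Networks with Geodesic Costs

For shortest-path costs, Theorem 2 applies to the flow formulation on the underlying graph. The complete bipartite formulation has different bases and different pivots. These can also be accelerated, by combining separators with the general $\sqrt{|P|}$ bound.

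**Theorem 3.** *Let $H$ be a connected graph with $N$ nodes and nonnegative lengths that excludes a fixed minor. Let $A$ and $B$ be copies of subsets of its nodes, and let $c_{uv}=d_H(u,v)$. After polynomial preprocessing, each primal or dual iteration on the complete bipartite network $A\times B$ takes $O(N^{3/4}\log^3N)$ deterministic worst-case time, with ties broken arbitrarily.*

*Proof.* Every $k$-node subgraph of $H$ has a balanced separator of size $O(\sqrt k)$, computable in polynomial time [1]. Recursive separation gives a set $X$ of $O(N^{3/4})$ nodes such that each component of $H-X$ has at most $\sqrt N$ nodes.

Let $P$ be the fixed set of pairs in $A\times B$ whose ends lie in one component. Then $|P|\le N^{3/2}$, so $(T,P)$ is $\lceil N^{3/4}\rceil$-sparse for every basis $T$. We maintain it by Theorem 1.

For each $x\in X$ we keep an Euler tour of $T$ with the values

$$\alpha_x(u)=d_H(u,x)-\pi_u\quad(u\in A),\qquad \beta_x(v)=d_H(x,v)+\pi_v\quad(v\in B).$$

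An exchange shifts the potentials on one side of the leaving arc. This takes $O(\log N)$ time for each $x$.

Both kinds of query minimize $c^T$ over a product $A'\times B'$. It is either $A\times B$ or is determined by the two sides of a tree arc. For each $x$, we minimize $\alpha_x$ over $A'$ and $\beta_x$ over $B'$. This gives a candidate pair, whose *value* is the sum of the two minima. Theorem 1 supplies one more candidate from $P$, whose value is its adjusted cost.

By the triangle inequality, each candidate's value is at least its adjusted cost. An optimal pair either lies in $P$ or has a shortest path through some $x\in X$. In both cases some candidate has value at most the optimum. A candidate of smallest value is therefore optimal. ∎

The same device handles arbitrary costs with few sources. Keeping one tour for each $u\in A$, with values $c_{uv}+\pi_v$, gives $O(|A|\log n)$ time per iteration.

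## 5 A Lower Bound for Every Network

Consider a structure that maintains the least nonbasic arc of $G$ under exchanges. A comparison of the adjusted costs of $a$ and $a'$ in some basis *expires* at the first later exchange whose leaving arc $e$ has $\chi_e(a)\ne\chi_e(a')$. Regard the unexpired comparisons as the edges of a graph whose vertices are the arcs.

We call the structure a *tournament structure* if all nonbasic arcs lie in one component of this graph whenever it reports the minimum. This captures structures that keep the minima of groups of arcs and recompute a group when an exchange shifts it unevenly.

The filter hierarchy is a tournament structure. Comparisons inside closed bundles have not expired, by Lemma 1, and they link every nonbasic arc to the final scan. It makes $O(\delta\log^2n)$ comparisons per step, amortized.

**Theorem 4.** *Let $G$ be any connected network with $\delta=\delta(G)\ge1$. For every tournament structure and every $s$, an adversary can choose an initial tree and $s$ exchanges, each preceded by a Min query, that force at least $(\delta-1)s$ comparisons, including those made in preprocessing.*

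*Proof.* Choose a minor $H$ of density $\delta$ with the least number $k$ of nodes. It is connected, since otherwise some component would be at least as dense. It has no bridge, since contracting one would give density $(\delta k-1)/(k-1)\ge\delta$.

Extend the branch sets of $H$ to a partition of $V$ into connected parts, and fix a spanning tree of each part. Let $Q$ contain one arc of $G$ for each edge of $H$, so $|Q|=\delta k$. The adversary keeps the fixed trees in $T$, together with $k-1$ arcs of $Q$.

Define the *signature* of an arc $a$ as $(\chi_e(a))_{e\in T\cap Q}$. Its support is the path between the parts containing the ends of $a$ in the contracted tree. Distinct arcs of $Q$ therefore have distinct signatures.

After a query, the unexpired comparisons connect the $\delta k-k+1$ arcs of $Q\setminus T$. At least $(\delta-1)k$ of these comparisons must join arcs with different signatures. Hence one of the $k-1$ arcs $e\in T\cap Q$ distinguishes the two arcs in at least $\delta-1$ comparisons.

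As $H$ has no bridge, the adversary can exchange $e$ for another arc of $Q$. All these comparisons then expire. Each comparison expires only once, so repeating this $s$ times proves the bound. ∎

This is a bound on the data structure problem. The adversary's exchanges need not follow a pivot rule.

## 6 Conclusion and Future Work

A network simplex iteration can be performed in time near-linear in the minor density of the network. For tournament structures this is optimal on every network, up to logarithmic factors. Two questions remain. The first is whether $O(\delta\log n)$ time is possible, which would match the planar bound. The second is whether some other kind of structure achieves sublinear time on balanced complete bipartite networks with arbitrary costs.

## Appendix A. Space Complexity of the Filter Hierarchy

**Lemma 4.** *For every filter $\Phi=\Phi(j,b)$, each call to Process appends at most $\rho$ arcs, the input satisfies $|I|\le M_j$, and*

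$$|O_t(\Phi)|\le M_j/4+3\delta+(t-b)\rho.\tag{3}$$

*Proof.* In one call to Process, a filter opens at most $192\delta$ bundles, which contain at most $\kappa$ arcs. At most $\delta$ arcs are inserted in a step. By downward induction, a call at level $j$ appends at most

$$\delta+(L-j+1)\kappa\le(L+2)\kappa\le\rho$$

arcs. Thus Lemma 2 gives (3) whenever $|I|\le M_j$.

At level $L$ we have $|I|\le m\le M_L$. For $j<L$, apply (3) to the parent at time $b$. Since $b-b'\le3\cdot2^j$ and $3\delta\le\rho$,

$$|I|\le M_{j+1}/4+3\delta+3\rho\,2^j=7\rho\,2^j+3\delta\le M_j.$$

Downward induction completes the proof. ∎

A filter stores its bundles, the arrays of Appendix B.1, a search tree on $I$ and its output list. It also records the length of the list after each task. At level $j$ this takes $O(\rho2^j)$ words. The live filters together use

$$O(M_L)=O(m+\rho)=O(m+n\log n)$$

words.

We also keep the current tree, a search tree on $P$, and a log of the last $4\cdot2^L$ operations. These fit in the same bound. So do the $4(L+1)$ copies of the tree and the four copies of $P$ described below. This proves the space bound of Theorem 1.

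## Appendix B. Operations on the Filter Hierarchy

### B.1 Constructing Bundles

*Proof of Lemma 2.* Root $T$ and put $W=96\delta$. Sort the $2|I|$ endpoints of the arcs of $I$ in tour order, with multiplicity. Mark the node of every $W$-th endpoint. Any $W$ consecutive endpoints include one at a marked node, so

$$\text{an interval with no marked node contains fewer than }W\text{ endpoints.}\tag{4}$$

Let $x_1,\dots,x_k$ be the marked nodes in tour order. Let $Z$ consist of these nodes, the root, and the nodes $\mathrm{lca}(x_i,x_{i+1})$. Since $k\le2|I|/W$, we have $|Z|\le4|I|/W+1$.

**The set $Z$ is closed under lca.** Let $w=\mathrm{lca}(x_p,x_q)$ with $p<q$. If $w=x_p$, then $w\in Z$. Otherwise some child $w'$ of $w$ has $x_p\in J_{w'}$ and $x_q\notin J_{w'}$. Let $i$ be the last index with $x_i\in J_{w'}$. Since $J_{w'}$ and $J_w$ are intervals, $p\le i<q$ and $x_{i+1}\in J_w\setminus J_{w'}$. Hence $w=\mathrm{lca}(x_i,x_{i+1})\in Z$.

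The lca of any nonempty set of nodes is the lca of at most two of them. So $Z$ consists of the root and the lcas of all nonempty sets of marked nodes, and it is closed under lca.

**The bundles.** Remove the parent arc of each non-root node of $Z$. This splits $T$ into $|Z|$ subtrees, which we call *pieces*. The piece of a node is determined by the smallest interval $J_z$, $z\in Z$, that contains it. These intervals are nested or disjoint. After sorting them, one sweep with a stack assigns every endpoint to its piece.

Group the arcs of $I$ by the ordered pair consisting of the piece of the tail and the piece of the head. By $\delta$-sparsity, the number of nonempty groups is at most

$$|Z|+2\delta|Z|\le3\delta\left(\frac{4|I|}{W}+1\right)=\frac{|I|}{8}+3\delta.$$

Divide each group into bundles of eight arcs and at most one smaller bundle. This gives at most $|I|/4+3\delta$ bundles. The construction, including the choice of leaders, uses sorting and $O(|I|+1)$ tree queries. It takes $O((|I|+1)\log n)$ time.

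**The watch sets.** Let $v$ be the lower endpoint of $e$. If $v\in Z$, put $\mathrm{Watch}(e)=\emptyset$. Otherwise define a set $R$ of nodes as follows.

- If $J_v\cap Z=\emptyset$, let $R=J_v$.
- If not, let $z$ be the lca of the first and last nodes of $J_v\cap Z$, and let $R=J_v\setminus J_z$.

In the second case $z\in Z$, so $z$ is a proper descendant of $v$. The interval $J_z$ contains all of $J_v\cap Z$. In both cases, then, $R$ is a union of at most two intervals without marked nodes.

Let $\mathrm{Watch}(e)$ be the set of bundles that have an endpoint in $R$. By (4) there are fewer than $2W=192\delta$ of them. We list them in $O(\delta+\log n)$ time using $O(1)$ tree queries and binary searches in the sorted arrays of $Z$ and of the endpoints.

Finally, suppose that $e$ lies on the tree path between two tails of a bundle. The case of two heads is identical. Both tails are in one piece, so the path contains no removed arc, and in particular $v\notin Z$. One of the two tails, say $u$, lies in $J_v$. In the second case above, $u\notin J_z$, since otherwise the path from $u$ to $v$ would contain the removed parent arc of $z$. Thus $u\in R$, and the bundle belongs to $\mathrm{Watch}(e)$. ∎

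### B.2 Frozen Copies

Each level keeps four copies of the dynamic tree, each with a search tree on its arcs. At level $L$, each copy also holds a search tree on $P$. The filters of a level use the copies in rotation.

The copy used by $\Phi(j,b)$ is frozen at time $b$ until the end of step $b+3\cdot2^j$. For $i=1,\dots,2^j$, at the end of step $b+3\cdot2^j+i$, it replays the logged steps $b+4i-3,\dots,b+4i$. These steps have already occurred, because $4i\le3\cdot2^j+i$. After step $b+4\cdot2^j$ the copy is current, and it is given to $\Phi(j,b+4\cdot2^j)$.

The replays cost $O((L+\delta)\log n)$ time per step over all levels.

### B.3 Scheduling and Query

By Lemmas 2 and 4, Build at level $j$ takes $O(\rho2^j\log n)$ time. A call to Process appends at most $\rho$ arcs, computes at most one watch set and makes $O(\delta)$ dictionary searches. We can therefore fix $\mu=O(\rho\log n)$ such that Build costs at most $\mu2^j$ and Process costs at most $\mu$.

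In step $t$ we first apply the operation to the current state and log it. We then visit the levels from $L$ down to $0$. Each live filter receives $2\mu$ units of time to continue its tasks, going no further than Process$(t)$. Finally we answer the query, if there is one, and advance the copies.

**Lemma 5.** *A filter that is ready at time $t$ has completed Process$(t)$ by the end of its turn in step $t$.*

*Proof.* We use downward induction on the level. By (1) and induction, $\Phi(j,b)$ never waits for its parent, and the parent's list remains available throughout its life.

Let $y_t$ be the unfinished work on Build and Process$(b+1),\dots,$ Process$(t)$ after the filter's turn in step $t$. Then

$$y_b\le\mu2^j,\qquad y_t\le\max(0,\ y_{t-1}+\mu-2\mu).$$

Hence $y_t=0$ for all $t\ge b+2^j$ in its lifetime. ∎

At most $3(L+1)$ filters are alive, so their work in one step is

$$O((L+1)\mu)=O(\delta\log^3n).$$

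By (3), a query scans at most $M_0/4+3\delta+\rho\le4\rho$ arcs. Testing eligibility and computing an adjusted cost take $O(\log n)$ time per arc. The scan thus costs $O(\delta\log^2n)$.

For preprocessing, we build the dynamic tree and its copies in $O(n\log n)$ time, and the search trees on $P$ in $O(m\log n)$ time. We then run Build, from level $L$ downward, for the filters alive in step 1. Their parents are also alive in that step, and Process does nothing for idle steps.

Each input at level $L$ has at most $m$ arcs, and $\sum_{j<L}M_j\le2m$ by the choice of $L$. These builds therefore take $O(m\log n)$ time. Together with Lemma 3 and Appendix A, this proves Theorem 1. ∎
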